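\documentclass[orivec,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\C{\mathbf{C}} \def\D{\mathbf{D}}
\def\F{\mathbf{F}} \def\G{\mathbf{G}} \def\H{\mathbf{H}} \def\I{\mathbf{I}}
\def\M{\mathbf{M}} \def\PP{\mathbf{P}} \def\R{\mathbf{R}} \def\Sm{\mathbf{S}}
\def\U{\mathbf{U}} \def\W{\mathbf{W}} \def\Y{\mathbf{Y}}
\def\bb{\mathbf{b}} \def\e{\mathbf{e}} \def\h{\mathbf{h}} \def\m{\mathbf{m}}
\def\s{\mathbf{s}} \def\uu{\mathbf{u}} \def\w{\mathbf{w}} \def\x{\mathbf{x}}
\def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\muu{\boldsymbol{\mu}} \def\teta{\boldsymbol{\theta}}
\def\Rb{\mathbb{R}} \def\Eb{\mathbb{E}} \def\Nc{\mathcal{N}}
\def\Bc{\mathcal{B}} \def\Kc{\mathcal{K}}
\newcommand{\EE}{\widehat{\Eb}}
\newcommand{\TR}{\mathsf{T}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\CD}{\xrightarrow[N\to\infty]{\mathcal{D}}}

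\title{A Short Proof of the Asymptotic Normality of the FastICA Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Wei stated central limit theorems for deflationary and symmetric FastICA under four ways of centering and whitening the data. We prove all eight cases by one short argument, which also gives consistency and the convergence of the iterations. Six of the eight covariance matrices are incorrect as originally printed, and we correct them.

\keywords{Independent component analysis, FastICA, data preprocessing, asymptotic normality, contraction mapping.}
\end{abstract}

\section{Introduction}

Vectors and matrices are set in bold type, and $\e_1,\ldots,\e_d$ are the columns of the identity matrix $\I$. The norm of a vector is its Euclidean norm, and the norm of a matrix is the largest norm of its columns. We write $\A^\circ$ for the matrix $\A$ with its diagonal set to zero, and $\EE$ for the average over the sample. The setting is that of Wei \cite{WEI}, whose two theorems are the subject of this paper.

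\subsection{ICA Data Model}
The observations are
\[
\y(t)=\H\s(t),\qquad t=1,\ldots,N,
\]
where $\H\in\Rb^{d\times d}$ is invertible and the $\s(t)$ are independent copies of a random vector $\s$ with independent components of variance one. We put $\z\defeq\s-\Eb[\s]$. The matrix to be estimated is $\B=(\bb_1,\ldots,\bb_d)\defeq(\H^{-1})^\TR$.

\subsection{Data Preprocessing}
The algorithms receive the data $\x(t)\defeq\C^{-1/2}(\y(t)-\muu)$. Two indicators $\kappa,\omega\in\{0,1\}$ record whether the centering and the whitening are empirical:
\[
\muu\defeq\begin{cases}\Eb[\y]&\text{if }\kappa=0,\\ \EE[\y]&\text{if }\kappa=1,\end{cases}
\qquad
\C\defeq\begin{cases}\cov(\y)&\text{if }\omega=0,\\ \EE[(\y-\muu)(\y-\muu)^\TR]&\text{if }\omega=1.\end{cases}
\]
This is scenario $k=1+\kappa+2\omega$ in the numbering of \cite{WEI}.

\subsection{Variants of the FastICA Algorithm}
Given a nonlinearity $g:\Rb\to\Rb$, both variants \cite{HYVA99} use the update
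\begin{equation}\label{update}
\h(\w)\defeq\EE[g'(\w^\TR\x)\w-g(\w^\TR\x)\x].
\end{equation}

\subsubsection{The Deflationary FastICA Algorithm}
There are $d$ successive stages. Stage $i$ starts from a unit vector $\w_i$. It repeatedly replaces $\w_i$ by the normalized projection of $\h(\w_i)$ on the orthogonal complement of $\w_1^{DFL},\ldots,\w_{i-1}^{DFL}$. The limit is $\w_i^{DFL}$, the $i$th column of $\W^{DFL}$.

\subsubsection{The Symmetric FastICA Algorithm}
An orthogonal matrix $\W=(\w_1,\ldots,\w_d)$ is repeatedly replaced by
\[
(\Y\Y^\TR)^{-1/2}\Y=\Y(\Y^\TR\Y)^{-1/2},\qquad \Y=(\h(\w_1),\ldots,\h(\w_d)).
\]
The limit is $\W^{SYM}$, with columns $\w_i^{SYM}$.

\section{Asymptotic Performance}
The gain matrix of an output $\W$ is $\G\defeq\W^\TR\C^{-1/2}\H$. It gives the estimation error through
\begin{equation}\label{error}
\C^{-1/2}\w_i-\bb_i=\sum_{j=1}^d(G_{ij}-\delta_{ij})\bb_j .
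\end{equation}
The limit laws involve the constants
\begin{align*}
\alpha_i&\defeq\Eb[g'(z_i)-g(z_i)z_i], & \beta_i&\defeq\Eb[g(z_i)^2], & \gamma_i&\defeq\Eb[g(z_i)z_i],\\
\eta_i&\defeq\Eb[g(z_i)], & \tau_i&\defeq(\Eb[z_i^4]-1)/4, & \sigma_i&\defeq\sign(\alpha_i),
\end{align*}
and $\rho_i\defeq\beta_i-\kappa\eta_i^2-\omega\gamma_i^2$. The regularity conditions are left unspecified in \cite{WEI}. We use the following.
\begin{enumerate}
\item[(A)] The function $g$ is $C^2$. For some $p\ge2$ and $K>0$ we have $|g(t)|+|g'(t)|+|g''(t)|\le K(1+|t|^p)$ and $\Eb\|\z\|^{2p}<\infty$. Every $\alpha_i$ is nonzero.
\end{enumerate}
When the $\tau_i$ are finite, as \cite{WEI} requires, (A) follows from the hypotheses of the companion paper \cite{WEIGEN}.

The sign and permutation ambiguities are removed by two conventions. First, we use $\sigma_i\h(\w_i)$ in place of $\h(\w_i)$, so that signs do not flip. If $g$ is odd or even, as in \cite{WEIGEN}, this changes only the signs of the iterates $\w_i$. For odd $g$ it leaves the even-numbered iterates, which are those used in \cite{WEI}, unchanged.

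Second, we study the output near the orthogonal matrix $\W^*\defeq\cov(\y)^{-1/2}\H$. This is the premise $\G\approx\I$ of \cite{WEI}, which is needed because spurious attractive fixed points can exist \cite{WEIFIX}. We call an algorithm \emph{locally consistent} if there is a nonrandom $r>0$ such that, almost surely, the following holds. For all large $N$, all initial iterates with $\|\W-\W^*\|\le r$ lead to one and the same limit, and the gain matrix of this limit tends to $\I$ as $N\to\infty$. The theorems describe this limit. They also cover every run that starts elsewhere and has its limit at distance less than $r$ from $\W^*$, since we may restart it from a late iterate (stage by stage in the deflationary case).

Both theorems are proved together in Section~\ref{secproof}.

\subsection{The Asymptotic Error of Deflationary FastICA}
\begin{theorem}\label{thDFL}
Assume (A). In each scenario $k$, deflationary FastICA is locally consistent and $N^{1/2}(\C^{-1/2}\w_i^{DFL}-\bb_i)\CD\Nc(0,\R^{DFL}_{(k)})$, where
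\begin{align*}
\R^{DFL}_{(k)}={}&\sum_{j<i}\frac{\rho_j+\omega\alpha_j^2}{\alpha_j^2}\,\bb_j\bb_j^\TR
+\omega\tau_i\bb_i\bb_i^\TR+\sum_{j>i}\frac{\rho_i}{\alpha_i^2}\,\bb_j\bb_j^\TR\\
&+(1-\kappa)\bigg[\sum_{\substack{j,l<i\\ j\ne l}}\frac{\eta_j\eta_l}{\alpha_j\alpha_l}\,\bb_j\bb_l^\TR
-\frac{\omega\Eb[z_i^3]}{2}\sum_{j<i}\frac{\eta_j}{\alpha_j}(\bb_j\bb_i^\TR+\bb_i\bb_j^\TR)\bigg].
\end{align*}
\end{theorem}

\begin{corollary}\label{coDFL}
The limit law of $N^{1/2}(G^{DFL}_{ij}-\delta_{ij})$ is centered Gaussian. Its variance is $\omega+\rho_j/\alpha_j^2$ if $j<i$, $\omega\tau_i$ if $j=i$, and $\rho_i/\alpha_i^2$ if $j>i$.
\end{corollary}

\subsection{The Asymptotic Error of Symmetric FastICA}
For $j\ne i$, put
\[
V_{ij}\defeq\frac{\rho_i+\rho_j+\omega\alpha_j^2-2(1-\omega)\sigma_i\sigma_j\gamma_i\gamma_j}{(|\alpha_i|+|\alpha_j|)^2},
\qquad
\nu_{ij}\defeq\frac{\sigma_j\eta_j}{|\alpha_i|+|\alpha_j|}.
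\]

\begin{theorem}\label{thSYM}
Assume (A). In each scenario $k$, symmetric FastICA is locally consistent and $N^{1/2}(\C^{-1/2}\w_i^{SYM}-\bb_i)\CD\Nc(0,\R^{SYM}_{(k)})$, where
\begin{align*}
\R^{SYM}_{(k)}={}&\sum_{j\ne i}V_{ij}\bb_j\bb_j^\TR+\omega\tau_i\bb_i\bb_i^\TR\\
&+(1-\kappa)\bigg[\sum_{\substack{j,l\ne i\\ j\ne l}}\nu_{ij}\nu_{il}\,\bb_j\bb_l^\TR
-\frac{\omega\Eb[z_i^3]}{2}\sum_{j\ne i}\nu_{ij}(\bb_j\bb_i^\TR+\bb_i\bb_j^\TR)\bigg].
\end{align*}
\end{theorem}

\begin{corollary}\label{coSYM}
The limit law of $N^{1/2}(G^{SYM}_{ij}-\delta_{ij})$ is centered Gaussian. Its variance is $\omega\tau_i$ if $j=i$, and $V_{ij}$ otherwise.
\end{corollary}

\begin{remark}
Scenario 4 is well studied: see \cite{OLLI,NORD,ILMO} for the deflationary algorithm and \cite{WEIGEN,MIET} for the symmetric one. In that scenario, expansion (\ref{expansion}) below is the one found in \cite{NORD,ILMO,MIET}.

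Several ingredients of our proof are also known. Tichavsk\'y, Koldovsk\'y and Oja \cite{TKO} computed variances from a single iteration started at the true solution. The vanishing derivative of the iteration at that solution is the usual reason for its quadratic convergence \cite{HYVA99,OJAYUAN,SHEN}, and the parallel Gram--Schmidt iteration is studied in \cite{SHEN}. A contraction argument for one unit, with the sign correction, appears in \cite{WEIFIX}. That affine terms of $g$ cancel in the update is noted in \cite{VALP}; see also \cite{VIRTA}. We use this cancellation to make the mean and the covariance orthogonal nuisance parameters, in the spirit of Neyman \cite{NEYM}.
\end{remark}

\begin{remark}
The matrices $\R^{DFL}_{(2)}$ and $\R^{SYM}_{(4)}$ agree with those printed in the arXiv text of \cite{WEI}. The other six formulas there need the following changes.
\begin{itemize}
\item In $\R^{DFL}_{(1)}$, replace $\beta_j^2$ and $\beta_i^2$ by $\beta_j$ and $\beta_i$.
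\item In $\R^{DFL}_{(3)}$, replace $\Eb[s_i^3]$ by $\Eb[z_i^3]/2$.
\item In $\R^{DFL}_{(4)}$, delete the sum containing $\Eb[s_i^3]$.
\item In $\R^{SYM}_{(1)}$, delete the factor $2$ from both terms containing $\eta_j$.
\item In $\R^{SYM}_{(2)}$, replace $2\eta_i^2$ by $\eta_i^2+\eta_j^2$.
\item In $\R^{SYM}_{(3)}$, replace $\Eb[s_i^3]$ by $\Eb[z_i^3]$.
\end{itemize}
In the last three, every $\gamma_l$ and $\eta_l$ must also be multiplied by $\sigma_l$. The next example shows, independently of our proof, that each of the six printed formulas fails.
\end{remark}

\begin{example}
Let $\H=\I$ and $g(t)=t^3$. Let $s_i$ have the mean-zero law on the two roots of $t^2=1+\lambda_it$. Then $s_i^3=\lambda_i+(1+\lambda_i^2)s_i$, so
\[
\eta_i=\lambda_i,\quad\gamma_i=1+\lambda_i^2,\quad\alpha_i=2-\lambda_i^2,\quad\beta_i=\eta_i^2+\gamma_i^2,\quad\tau_i=\lambda_i^2/4 .
\]
Take first all $\lambda_i=1$. For $d=i=2$, the printed $\R^{DFL}_{(3)}$ and $\R^{DFL}_{(4)}$ have determinants $-1/2$ and $-3/4$. Replacing $g$ by $-2g$ does not affect the outputs, but it changes the printed $\R^{DFL}_{(1)}$ and $\R^{SYM}_{(3)}$.

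In scenarios 1 and 2 the matrix $\G$ is orthogonal, so any weak limit of $N^{1/2}(\G-\I)$ is antisymmetric. For $d=3$, the printed $\R^{SYM}_{(1)}$ then gives $G_{12}+G_{23}+G_{31}$ the asymptotic variance $-3/2$. Finally, for $d=2$ and $(\lambda_1,\lambda_2)=(1,0)$, the printed $\R^{SYM}_{(2)}$ gives $G_{12}$ and $G_{21}$ the unequal asymptotic variances $0$ and $2/9$.
\end{example}

\subsection{Proof of the Theorems}\label{secproof}
We rewrite the update so that, in the mean, its off-diagonal part has zero derivative in all unknowns at once. One step from the true solution then determines the limit to first order.

Besides the central limit theorem and Banach's fixed point theorem, we use the uniform law of large numbers \cite[Theorem~2]{JENN}: if $f(\teta,\z)$ is measurable in $\z$, continuous in $\teta$ on a compact subset of a Euclidean space, and bounded in norm by an integrable function of $\z$, then almost surely $\EE f(\cdot,\z)$ converges uniformly to the continuous function $\Eb f(\cdot,\z)$.

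\subsubsection{Step 1: Rewriting the Iteration}
The update (\ref{update}) is linear in $g$. For $g(t)=1$ it equals $-\EE[\x]$, which is zero if $\kappa=1$. For $g(t)=t$ it equals $\w-\EE[\x\x^\TR]\w$, which is zero if $\omega=1$. Hence $\sigma_i\h$ is exactly the update for the nonlinearity
\[
g_i(t)\defeq\sigma_i\big(g(t)-\kappa\eta_i-\omega\gamma_it\big),
\]
which satisfies
\begin{equation}\label{moments}
\begin{aligned}
\Eb[g_i(z_i)]&=(1-\kappa)\sigma_i\eta_i, &\qquad \Eb[g_i(z_i)^2]&=\rho_i,\\
\Eb[g_i(z_i)z_i]&=(1-\omega)\sigma_i\gamma_i, &\qquad \Eb[g_i'(z_i)-g_i(z_i)z_i]&=|\alpha_i|.
\end{aligned}
\end{equation}
Put $\M=\C^{-1/2}\H$. Then $\x=\M(\z-\m_N)$ and $\M^\TR\M=\Sm_N^{-1}$, where
\begin{equation}\label{nuisance}
\m_N\defeq\kappa\EE[\z],\qquad \Sm_N\defeq\I+\omega\big(\EE[\z\z^\TR-\I]-\m_N\m_N^\TR\big).
\end{equation}
Almost surely $\m_N\to0$, $\Sm_N\to\I$ and $\M\to\W^*$.

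We work with $\U=\M^\TR\W$, the transposed gain matrix. For $\teta=(\U,\m,\Sm)$, let $\F(\teta,\z)$ be the matrix with $i$th column
\[
g_i'\big(\uu_i^\TR(\z-\m)\big)\,\uu_i-g_i\big(\uu_i^\TR(\z-\m)\big)\,\Sm^{-1}(\z-\m),
\]
and let $\A_N(\teta)\defeq\EE\F(\teta,\z)$. The $i$th column of $\A_N(\U,\m_N,\Sm_N)$ is then $\M^\TR\sigma_i\h(\w_i)$. Since $\w_i^\TR\w_j=\uu_i^\TR\Sm_N\uu_j$, orthonormalization in these coordinates is $\Phi(\cdot,\Sm_N)$, where
\[
\Phi(\A,\Sm)\defeq\A\PP^{-1},\qquad \PP^\TR\PP=\A^\TR\Sm\A .
\]
In the deflationary case we take $\PP$ upper triangular with positive diagonal, which is the Gram--Schmidt process. In the symmetric case we take $\PP$ symmetric positive definite. Define
\[
T_N(\U)\defeq\Phi\big(\A_N(\U,\m_N,\Sm_N),\Sm_N\big).
\]
The symmetric algorithm is the iteration of $T_N$. Step 3 reduces the deflationary algorithm to the iteration of its $T_N$ as well.

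From now on $\teta$ ranges, near $\teta_0\defeq(\I,0,\I)$, over the affine space in which $\Sm$ is symmetric, $\m=0$ if $\kappa=0$, and $\Sm=\I$ if $\omega=0$.

\subsubsection{Step 2: Two Differentials}
Dots denote differentials. For $j\ne i$ we have $F_{ji}(\teta_0,\z)=-g_i(z_i)z_j$, and at $\teta_0$
\[
\dot F_{ji}=g_i'(z_i)\big[\dot U_{ji}-z_j(\z^\TR\dot\uu_i-\dot m_i)\big]+g_i(z_i)\big[\dot m_j+(\dot\Sm\z)_j\big].
\]
The first bracket has conditional mean zero given $z_i$. By (\ref{moments}), the second term has mean $(1-\kappa)\sigma_i\eta_i\dot m_j+(1-\omega)\sigma_i\gamma_i\dot S_{ji}$. This is zero too, because $\dot\m=0$ unless $\kappa=1$, and $\dot\Sm=0$ unless $\omega=1$. Thus
\begin{equation}\label{flat}
\Eb\F(\teta_0,\z)=\D\defeq\mathrm{diag}(|\alpha_1|,\ldots,|\alpha_d|),\qquad
\Eb\,\partial_{\teta}\F^\circ(\teta_0,\z)=0 .
\end{equation}

The Cholesky factor and the square root of a positive definite matrix depend smoothly on it. So $\Phi$ is smooth wherever $\A$ is invertible and $\Sm$ is positive definite. Differentiating $\Phi^\TR\Sm\Phi=\I$ and $\A=\Phi\PP$ at $(\D,\I)$, where $\Phi=\I$ and $\PP=\D$, gives
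\[
\dot\Phi_{ji}+\dot\Phi_{ij}=-\dot S_{ij},\qquad \dot A_{ji}=|\alpha_i|\dot\Phi_{ji}+\dot P_{ji}.
\]
In the deflationary case $\dot P_{ji}=0$ for $i<j$, and in the symmetric case $\dot P_{ji}=\dot P_{ij}$. Hence the differential $\dot\Phi=L(\dot\A,\dot\Sm)$ is
\begin{equation}\label{L}
\dot\Phi_{ii}=-\tfrac12\dot S_{ii},\qquad
\dot\Phi_{ji}=c_{ij}\dot A_{ji}-c_{ji}\big(\dot A_{ij}+|\alpha_j|\dot S_{ij}\big)\quad(j\ne i),
\end{equation}
where
\begin{equation}\label{weights}
c_{ij}=\frac{\mathbf{1}_{\{i<j\}}}{|\alpha_i|}\quad\text{(deflationary)},\qquad
c_{ij}=\frac1{|\alpha_i|+|\alpha_j|}\quad\text{(symmetric)}.
\end{equation}
Note that $L$ does not involve the diagonal of $\dot\A$.

\subsubsection{Step 3: Local Consistency}
Let $\Kc$ be a small closed ball around $\teta_0$. On $\Kc$, both $\F$ and $\partial_{\teta}\F$ are bounded by a multiple of $1+\|\z\|^{p+2}$, which is integrable by (A). The uniform law therefore applies to both. By the chain rule, almost surely $\Phi(\A_N(\teta),\Sm)$ and its derivative in $\U$ converge uniformly on $\Kc$ to continuous nonrandom limits. By (\ref{flat}) and (\ref{L}), the values of these limits at $\teta_0$ are $\I$ and $0$.

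So there is a nonrandom $r>0$ such that, almost surely, $T_N$ is $\frac12$-Lipschitz on $\Bc=\{\|\U-\I\|\le2r\}$ for large $N$, and $T_N(\I)\to\I$. For large $N$, then, $T_N$ maps $\Bc$ into itself. Its iterates converge to its unique fixed point $\U_N\in\Bc$, and
\[
\|\U_N-\I\|\le2\|T_N(\I)-\I\|\to0 .
\]
Since $\M\to\W^*$, for large $N$ every $\W$ with $\|\W-\W^*\|\le r$ has $\M^\TR\W\in\Bc$. This settles the symmetric algorithm.

In the deflationary case, the first $i-1$ columns of $T_N(\U)$ depend only on the first $i-1$ columns of $\U$. If these are the columns of $\U_N$, they stay fixed under $T_N$, while column $i$ undergoes exactly one iteration of stage $i$. As $\Bc$ is a product of balls, one for each column, induction on $i$ shows that stage $i$ converges to column $i$ of $\U_N$. Both algorithms are thus locally consistent, with $\G=\U_N^\TR$.

\subsubsection{Step 4: Asymptotic Normality}
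Let $\teta_N=(\U_N,\m_N,\Sm_N)$ and $\A=\A_N(\teta_N)$. Almost surely $\teta_N\to\teta_0$ and $\A\to\D$. By (\ref{flat}) and the uniform law, $\partial_{\teta}\A_N^\circ\to0$ uniformly on the segment from $\teta_0$ to $\teta_N$. Also $\Phi(\A,\Sm_N)=\U_N$, and $\Phi(\A-\A^\circ,\I)=\I$ because $\A-\A^\circ$ is a positive diagonal matrix for large $N$. The mean value theorem, applied to $\A_N^\circ$ and to $\Phi$, gives
\begin{align*}
\A^\circ&=\A_N^\circ(\teta_0)+o(\|\teta_N-\teta_0\|),\\
\U_N-\I&=L(\A^\circ,\Sm_N-\I)+o(\|\A^\circ\|+\|\Sm_N-\I\|).
\end{align*}
By the central limit theorem, $\A_N^\circ(\teta_0)$, $\m_N$ and $\Sm_N-\I$ are $O_P(N^{-1/2})$. Substituting the first line and (\ref{nuisance}) in the second, we get
\[
\U_N-\I=L\big(\A_N^\circ(\teta_0),\,\omega\EE[\z\z^\TR-\I]\big)+o_P(N^{-1/2})+o(\|\U_N-\I\|).
\]
Taking norms shows that $\U_N-\I=O_P(N^{-1/2})$, so the last term is $o_P(N^{-1/2})$ as well. By (\ref{L}), this says that
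\begin{equation}\label{expansion}
G_{ij}-\delta_{ij}=\EE[\phi_{ij}]+o_P(N^{-1/2}),
\end{equation}
where
\[
\phi_{ii}=-\frac{\omega}{2}(z_i^2-1),\qquad
\phi_{ij}=c_{ji}\big(g_j(z_j)-\omega|\alpha_j|z_j\big)z_i-c_{ij}\,g_i(z_i)z_j\quad(j\ne i).
\]
The $\phi_{ij}$ are centered and square integrable. Hence $N^{1/2}(\G-\I)$ has a centered Gaussian limit. By (\ref{error}), so does $N^{1/2}(\C^{-1/2}\w_i-\bb_i)$, with covariance matrix $\sum_{j,l}\Eb[\phi_{ij}\phi_{il}]\,\bb_j\bb_l^\TR$.

\subsubsection{Step 5: The Covariances}
Clearly $\Eb[\phi_{ii}^2]=\omega\tau_i$. For $j\ne i$, independence, (\ref{moments}) and $\omega(1-\omega)=0$ give
\[
\Eb[\phi_{ij}^2]=c_{ij}^2\rho_i+c_{ji}^2(\rho_j+\omega\alpha_j^2)-2(1-\omega)c_{ij}c_{ji}\sigma_i\sigma_j\gamma_i\gamma_j .
\]
Given $z_i$, the variables $\phi_{i1},\ldots,\phi_{id}$ are independent, and $\Eb[\phi_{ij}\mid z_i]=(1-\kappa)c_{ji}\sigma_j\eta_jz_i$ for $j\ne i$. So, for distinct indices $i,j,l$,
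\begin{align*}
\Eb[\phi_{ij}\phi_{il}]&=(1-\kappa)(c_{ji}\sigma_j\eta_j)(c_{li}\sigma_l\eta_l),\\
\Eb[\phi_{ij}\phi_{ii}]&=-\tfrac12(1-\kappa)\,\omega\,\Eb[z_i^3]\,c_{ji}\sigma_j\eta_j .
\end{align*}
Inserting the two sets of weights (\ref{weights}) gives Theorems~\ref{thDFL} and~\ref{thSYM} and Corollaries~\ref{coDFL} and~\ref{coSYM}. \qed

\subsection{Discussion}
The proofs are omitted in \cite{WEI}, which refers to \cite{WEIGEN} for the method. There the output is first identified with a local minimizer of a contrast function, and M-estimator theory is then applied to a system of $d^2+d$ estimating equations. The shortest earlier arguments we know of \cite{NORD,ILMO,MIET} expand the estimating equations directly. They treat scenario 4, with a separate system for each algorithm, and in \cite[Theorem~2.2]{ILMO} both consistency and the stochastic Taylor expansion are hypotheses.

The saving here comes from passing from $g$ to $g_i$. The derivative that would otherwise have to be carried through the equations, scenario by scenario, becomes zero. The single identity (\ref{flat}) then gives the existence of the limit, its consistency and its expansion. No contrast function is needed, and the two algorithms differ in the calculation only through the weights (\ref{weights}).

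A Gaussian source has $\alpha_j=0$ and is excluded by (A). For the deflationary algorithm this restriction can be relaxed. The result for $\w_i^{DFL}$ needs only $\alpha_1,\ldots,\alpha_q\ne0$, where $q=\min(i,d-1)$, and these are exactly the denominators in $\R^{DFL}_{(k)}$. Indeed, for $j>q$ replace column $j$ of $\F$ by $\e_j$, and $|\alpha_j|$ by $1$. The proof is unchanged, with $\w_d^{DFL}$ taken to be the unit vector completing the basis. For the symmetric algorithm, $\alpha_j=0$ makes the matrix to be orthonormalized singular in the limit, and like \cite{WEIGEN} we exclude this case.

Finally, the corrections preserve Wei's conclusion that empirical centering is beneficial. By Step 5, passing from $\kappa=0$ to $\kappa=1$ lowers the asymptotic variance of each off-diagonal entry $G_{ij}$ by $c_{ij}^2\eta_i^2+c_{ji}^2\eta_j^2\ge0$, for either algorithm and either kind of whitening.

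\section{Conclusion}
Empirical centering and whitening allow the constant and linear parts of the nonlinearity to be removed without changing the algorithm. After their removal, one contraction argument and one covariance calculation give the limit laws of deflationary and symmetric FastICA in all four scenarios. This proves the two theorems of \cite{WEI}, with corrected covariance matrices and explicit hypotheses.

\end{document}
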